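# Is spite necessary for rejections in the Ultimatum Game? Sharp limits when proposers observe third parties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Juan-Bartroli and Rivero-Wildemauwe (2025) show that a partly Kantian individual rejects positive offers in the Ultimatum Game only if she is also spiteful. We determine how far this conclusion extends when proposers see the rejection thresholds of third parties, but never that of their own responder. We use the standard many-player form of the same moral concern, strictly concave utility of money, and offers of at most half the pie. With $m$ observations and degree of morality $\kappa<1$, the supremum over beliefs of the payoff that a spite-free individual forgoes by rejecting is $\min\{1,(1-\kappa)^{-m}-1\}$ times the value of half the pie. Our main result is a lower bound for symmetric equilibria with a common $\kappa\in(0,1)$, in which proposers best respond to the population's thresholds up to an error $\delta$. As $\delta/\kappa^2\to0$, the mean offer converges to the equal split and rejection probabilities are asymptotically at least an explicit positive curve, even without spite. The order $\kappa^2$ cannot be improved. The curve is attained when the distribution of thresholds is public, optimal offers are subject to vanishing trembles, and spite does not exceed morality. It is independent of spite and decreasing in morality.

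**JEL codes:** C72, C78, D64, D91

## 1 Introduction

People who set the terms of a deal often know something about what others have refused. An employer may know nothing about the applicant in front of her and still know which wages were turned down elsewhere. The Ultimatum Game (UG) of Güth et al. (1982) leaves this information out. For a selfish responder the omission is harmless: her own conduct is not observed, so she has no reason to refuse money.

Juan-Bartroli and Rivero-Wildemauwe (2025), henceforth JR, study the UG among individuals with a degree of spite $\alpha$ and a degree of morality $\kappa$. They find that, for $\kappa<1$, rejection thresholds are positive if and only if $\alpha>0$ (their Corollary 1). They also find that, for moderate spite, thresholds increase with $\kappa$ (their Corollary 2). They conclude that spite causes rejections and that morality amplifies it.

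In this paper, we show that these conclusions cannot be extended to proposers who are informed about third parties, and we bound how much of the first one survives. A moral individual evaluates a threshold by asking what would happen if some others adopted it. When proposers are uninformed, the answer is that money would be wasted. When they are informed, offers would also rise. Morality therefore gives her a reason to deter, although she knows that her actual choice deters nobody.

Our framework differs from JR's in two respects. First, third parties now matter, so we use the many-player *homo moralis* utility of Alger and Weibull (2016), in which each other player hypothetically adopts the individual's strategy, independently, with probability $\kappa$. Second, thresholds may be randomized. With no observations and a sure threshold, the utility function is exactly JR's. Following them, we take utility of money to be strictly concave and confine offers and thresholds to at most half the pie.

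**Results:** We first allow arbitrary beliefs, as JR do. Proposition 1 gives the sharp bound on what a spite-free individual may sacrifice when proposers see $m$ thresholds. The bound is zero at $m=0$. At JR's estimate $\kappa=0.22$, three observations are enough for the rejection of any unequal offer to be optimal under some belief. Under mild regularity conditions, an arbitrarily weak positive response of offers to observed thresholds makes it suboptimal to accept everything, for every $\kappa\in(0,1)$ (Proposition 2).

We then impose correct beliefs and a common $\kappa\in(0,1)$. If proposers best respond to the population's thresholds up to an error much smaller than $\kappa^2$, every symmetric equilibrium is close to the equal split and satisfies an explicit lower bound on rejection probabilities. The order $\kappa^2$ is exact (Proposition 3). In a finite version of the game with a rare common shock, responsiveness need not be assumed, and the limiting conclusion holds for all symmetric Nash equilibria as the sample grows (Proposition 4).

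Finally, we suppose that the distribution of thresholds is public, that proposers choose optimally but sometimes tremble, and that $\alpha\le\kappa$. Costly rejections then occur in equilibrium, and the lower bound is attained as trembles vanish (Proposition 5). In this limit spite has no effect, and a more moral population rejects less (Corollary 1).

**Related literature:** The closest mechanism is in Kranz (2010). There, a fixed share of the population follows the norm that is best for compliers, given the reaction of selfish players, and this produces costly punishment. The idea that a moral minority can deter should be credited to that work. A fixed minority has limited power, however. If it has size $\kappa$ and everyone else accepts anything, a selfish risk-neutral proposer never offers more than a share $\kappa$. In our model the minority is hypothetical, and each individual can add it to whatever resistance already exists. This is why an arbitrarily small $\kappa$ can lead all the way to the equal split.

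Abbink et al. (2004) interpret rejections as contributions to a group reputation. Nowak et al. (2000) obtain fairness when proposers observe their own responder's past, which we exclude. Our rejection curve keeps proposers indifferent over a range of offers, like the equal-revenue distribution in Condorelli and Szentes (2020). Small shifts of a bargaining convention, transmitted through samples, appear in Young (1993).

The preferences originate in Alger and Weibull (2013). Their many-player form has been applied to voting (Alger and Laslier, 2022) and consumption (Fosgerau and Weibull, 2026). Without information, the UG between moral individuals has a continuum of symmetric pure equilibria, in which no offer is actually rejected (JR, Appendix B). We are not aware of earlier versions of the bounds below.

**Outline:** Section 2 sets out the model, Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs.

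## 2 Theoretical Framework

### 2.1 The Ultimatum Game

Members of a large population are paired once, and roles are assigned by a fair coin. The pie has size $w$, and we write $h=w/2$. The proposer offers $x\in[0,h]$. The responder accepts if $x$ is at least her threshold, which also lies in $[0,h]$. Acceptance pays $w-x$ to the proposer and $x$ to the responder. Rejection pays zero to both.

Before offering, the proposer observes the thresholds of $m$ individuals outside the pair. JR study $m=0$. We also consider *public information*, where the population is a continuum and proposers observe its distribution of thresholds. In neither case does a responder's threshold affect the offer she receives.

A strategy is chosen before roles are known and has two parts:

- A distribution function $F$ of thresholds, so that $F(x)$ is the probability of accepting $x$. Individuals randomize independently.
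- An offer rule $\Gamma$, which maps observations to possibly random offers. We write $\Gamma(Q)$ for the distribution of offers when thresholds in the population have distribution $Q$.

### 2.2 Preferences

**Assumption 1.** *Utility of money $v$ is continuous, strictly increasing and strictly concave on $[0,w]$, and differentiable on $(0,w)$. It is normalized by $v(0)=0$ and $v(h)=1$. Moreover, $\alpha\ge0$ and $\kappa\in[0,1)$.*

Let $p(x)=v(w-x)$. Suppose that others use, or are believed to use, $(F,\Gamma)$, and that the individual considers $(H,\Phi)$. In her thought experiment each other person is a *copy* of her with probability $\kappa$, so thresholds have distribution
$$Q=(1-\kappa)F+\kappa H .$$
Dropping the role probability $1/2$, her utility is
$$
\begin{aligned}
U(H,\Phi)={}&\mathbb E_{x\sim\Phi(Q)}\big[Q(x)p(x)+\kappa H(x)v(x)\big]\\
&+(1-\kappa)\,\mathbb E_{y\sim\Gamma(Q)}\big[H(y)v(y)\big]\\
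&-\alpha\,\mathbb E_{y\sim\Gamma(F)}\big[H(y)\big(p(y)-v(y)\big)\big].
\end{aligned}\tag{1}
$$
The first term is her payoff as proposer, plus her payoff as responder to a copy. The second is her payoff as responder to anyone else. The third is spite, evaluated at actual play as in JR.

When $m=0$, others' offers have a fixed distribution. For an offer $x_1$ and a sure threshold $x_2$, the first term becomes $(1-\kappa)F(x_1)p(x_1)+\kappa\mathbf 1_{\{x_1\ge x_2\}}[p(x_1)+v(x_1)]$, and (1) is JR's equation (2).

## 3 Theoretical Results

Section 3.1 introduces two lemmas. Section 3.2 treats arbitrary beliefs and Section 3.3 treats equilibrium. Section 3.4 discusses empirical implications.

### 3.1 Preliminary Analysis

Define $S=p+v$ and $V=p+\kappa v$ on $[0,h]$. Both are strictly concave, $S$ is strictly increasing, and
$$0\le v\le1\le p\le V\le S\le2,\qquad V\le(1+\kappa)p,\qquad V(h)=1+\kappa,\qquad S(h)=2.\tag{2}$$
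The maximizer $d$ of $V$ is the individual's transfer in the Dictator Game. Since $V'(h)<0$, we have $d<h$.

**Definition 1** (*Minimal deterrence*). For $z\in[d,h]$,
$$F_z(x)=\min\left\{1,\ \frac{V(z)}{V(\max\{x,d\})}\right\}.$$

This is the most lenient threshold distribution under which no offer is better than $z$ for a moral proposer.

Now consider an individual who uses $F$ and learns that thresholds have distribution $Q$. By the first term of (1), the value to her of offering $x$ is
$$J_Q(x)=Q(x)p(x)+\kappa F(x)v(x).$$
In particular, $J_F=FV$. These functions are upper semicontinuous, so each has a largest maximizer.

**Definition 2** (*$\delta$-equilibrium*). A strategy $(F,\Gamma)$, used by a population with common $(\alpha,\kappa)$, is a $\delta$-equilibrium if the following hold for every $H$, with $Q=(1-\kappa)F+\kappa H$:

(a) $\mathbb E_{x\sim\Gamma(Q)}J_Q(x)\ge\max J_Q-\delta$;

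(b) $U(H,\Gamma)\le U(F,\Gamma)+\delta$.

Condition (b) is weaker than the Nash requirement. Condition (a) is a substantive restriction: it requires proposers to heed their information even when it is unexpected. The first lemma says that a $\delta$-equilibrium leaves little to gain from demanding slightly more.

**Lemma 1.** *Let $\kappa>0$, let $(F,\Gamma)$ be a $\delta$-equilibrium, and let $y\sim\Gamma(F)$. Put $c=\max FV$, and let $z$ be the largest offer with $F(z)V(z)\ge c-\kappa/4$. Then $c\le\mathbb E V(y)+\delta$, and every offer $r\ge z$ with $V(r)\ge V(z)-\kappa/4$ satisfies*
$$\mathbb E\big[S(r)-S(\min\{y,z\})\big]\le18\,\delta/\kappa .$$
*This remains true if $J_Q$ is replaced by $QV$ in (a), and if offers and thresholds are confined to a finite grid containing $h$.*

The second lemma shows that Definition 2 can be met with finite samples.

**Lemma 2.** *Let $m\ge1$ and let $\hat Q$ be the empirical distribution of the sample. For any $F$, offering the largest maximizer of $J_{\hat Q}$ satisfies (a) with $\delta=6/\sqrt m$. Together with the sure threshold $h$, this rule forms a $\delta$-equilibrium.*

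### 3.2 The optimal strategy

Here $(F,\Gamma)$ is an arbitrary belief. Define the individual's *sacrifice* as the material payoff she actually expects to refuse as responder:
$$L=\mathbb E_{y\sim\Gamma(F)}\big[(1-H(y))v(y)\big].$$

**Proposition 1.** *Let $\alpha=0$ and let $m$ be finite. Under any belief, every optimal strategy satisfies*
$$L\le\bar L:=\min\{1,\ (1-\kappa)^{-m}-1\}.$$
*Conversely, for every $\ell\in(0,\bar L)$ there is a belief under which an optimal strategy exists and every optimal strategy has $L=\ell$. Under this belief, others' offers are nondecreasing in each observed threshold.*

At $m=0$, this says that spite is necessary for costly rejections, as JR found. With $\kappa=0.22$, the bound is $0.28$ for one observation and $1$ for three. The belief that approaches the bound is special, but the failure of necessity is not.

**Proposition 2.** *Let $\alpha=0$, let $m\ge1$ be finite, and let $F(0)=0$. Suppose there are $B,\theta>0$ such that:*

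- *given any sample, others' offers have a density bounded by $B$;*
- *raising any one observed threshold by $t$ raises the conditional expectation of $v(y)$ by at least $\theta t$.*

*Then accepting every offer is part of an optimal strategy if and only if $\kappa=0$.*

Intuitively, a small threshold $r$ costs $o(r)$, because the offers it rejects are both rare and small. Its hypothetical effect on offers is of order $\kappa\theta r$. This effect dominates however small $\theta$ is.

### 3.3 Equilibrium

Our main result shows that such rejections do not rest on mistaken beliefs.

**Proposition 3.** *Let $\kappa\in(0,1)$.*

*(i) For any $\alpha\ge0$, the mean offer $\bar y$ and the acceptance probabilities of every $\delta$-equilibrium satisfy*
$$S(h)-S(\bar y)\le\frac{72\,\delta}{\kappa^2},\qquad F(x)\le\frac{V(\bar y)+\delta}{V(\max\{x,d\})}\quad\text{for all }x.$$
*Hence, as $\delta/\kappa^2\to0$, we have $\bar y\to h$, and each offer $x$ is rejected with probability at least $1-F_h(x)-o(1)$.*

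*(ii) Let $\alpha=0$ and let information be public. For every $z\in(0,h)$ there is a constant $C$ such that, for all sufficiently small $\kappa$, some $C\kappa^2$-equilibrium has all offers equal to $z$. It is also an exact Nash equilibrium.*

Note that $1-F_h(x)>0$ for every $x<h$. By contrast, when $\alpha=\kappa=0$, accepting everything is weakly dominant whatever proposers observe.

To see why offers cannot stay below $h$, suppose that a share $\kappa$ of responders demanded slightly more. Proposers would concede. The individual would then pay more as proposer and receive more as responder, and strict concavity makes this a net gain. The step, and hence the gain, is of order $\kappa$. The probability that a proposer fails to concede is at most of order $\delta/\kappa$. Comparing the two gives the critical error $\kappa^2$.

Responsiveness can also be derived. Consider the following *finite game*. Offers and thresholds lie in $X=\{0,h/n,\dots,h\}$, and proposers see $m$ thresholds. With probability $1/m$ an unannounced shock occurs: a distribution on $X$ is drawn uniformly from the simplex, and everyone's threshold is replaced by an independent draw from it. All of this is common knowledge.

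**Proposition 4.** *Fix common parameters $\kappa\in(0,1)$ and $\alpha\ge0$, and an integer $n\ge4/\kappa$. The finite game has a symmetric Nash equilibrium for every $m\ge n$. As $m\to\infty$, uniformly over all symmetric Nash equilibria, the offer equals $h$ with probability tending to one, and $F(x)\le V(h)/V(x)+o(1)$ for every $x\in X$.*

Propositions 3 and 4 concern thresholds, which might seldom be tested. We now make sure that they are. Let information be public. With probability $\eta\in(0,1)$, any proposer's intended offer is replaced by a draw from a positive density $g$ on $[0,h]$. An *informed equilibrium* is a symmetric Nash equilibrium of this game in which intended offers maximize $J_Q$ after every observation $Q$. By (2), it is a $2\eta$-equilibrium.

**Proposition 5.** *Let $\kappa\in(0,1)$ and $0\le\alpha\le\kappa$.*

*(i) In every informed equilibrium there is a $z\in(d,h]$ such that the intended offer is $z$ almost surely, $F=F_z$, and*
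$$\frac{v'(z)}{v'(w-z)}\le1+\frac{\eta\,(1-\kappa^2)}{(1-\eta)\,\kappa}.\tag{3}$$
*In particular, positive offers are made and rejected with positive probability.*

*(ii) If $\eta\le(1-\kappa)/2$, there is an informed equilibrium with $z=h$.*

In these equilibria, every individual knows that accepting all offers would strictly raise her expected material payoff and would harm nobody. She nevertheless rejects some of them, even when $\alpha=0$.

### 3.4 Relation with experimental results

**Corollary 1.** *Under the conditions of Proposition 5, the acceptance probabilities of all informed equilibria converge uniformly to $F_h$ as $\eta\to0$. For each $x<h$, the limiting rejection probability*
$$1-F_h(x)=1-\frac{(1+\kappa)\,v(w/2)}{\max_{x\le t\le w/2}\,[v(w-t)+\kappa v(t)]}$$
*is positive, independent of $\alpha$, and strictly decreasing in $\kappa$.*

The limiting bound in Proposition 3 is therefore attained. Rejections fall with morality because more moral proposers need less deterrence. This is a comparison across populations, so it does not conflict with the individual-level correlations that JR discuss.

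JR's representative estimates, based on data from van Leeuwen and Alger (2024), are $\alpha=0.14$ and $\kappa=0.22$. They satisfy $\alpha\le\kappa$. The predicted magnitudes depend on the curvature of $v$. With $\kappa=0.22$ and JR's illustrative $v(x)\propto x^{0.95}$, offers of 10%, 20% and 40% of the pie are rejected with probabilities of about $0.32$, $0.26$ and $0.11$. With their $v(x)\propto\ln(1+x)$ and $w=58.8$, the largest rejection probability is about $0.06$.

Abbink et al. (2004) find more rejections when proposers learn responders' decisions than when these decisions are hidden. Rejections also occur in the hidden treatment. Their design differs from our model, but the pattern is consistent with JR's mechanism and ours both being at work.

## 4 Conclusions

The necessity of spite in JR's model depends on proposers having no information about other responders. With such information, what remains under arbitrary beliefs is the bound in Proposition 1, and that bound is sharp. In symmetric equilibrium with sufficiently responsive proposers, any common degree of morality in $(0,1)$ yields nearly equal splits, supported by thresholds that reject low offers.

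The equilibrium results rely on common preferences, strict concavity and the cap on offers at one half. We have not treated heterogeneous populations, and Proposition 5 does not determine which values $z<h$ allowed by (3) actually occur.

## Appendix A: Mathematical proofs

Throughout, $\Delta=H-F$. Substituting $Q=F+\kappa\Delta$ gives
$$J_Q=FV+\kappa\Delta p,\qquad Qp+\kappa Hv=FV+\kappa\Delta S=(1-\kappa)Fp+\kappa HS.\tag{4}$$
We use the Dvoretzky–Kiefer–Wolfowitz inequality with the constant of Massart (1990). If $\hat Q$ is the empirical distribution function of $m$ independent draws from any $Q$, then for all $t>0$,
$$\Pr\big(\|\hat Q-Q\|_\infty>t\big)\le2e^{-2mt^2}.\tag{5}$$
Integrating gives $\mathbb E\|\hat Q-Q\|_\infty\le\sqrt{\pi/(2m)}$.

**Proof of Lemma 1.** Condition (a) at $H=F$ gives $c\le\mathbb E[F(y)V(y)]+\delta\le\mathbb EV(y)+\delta$. It also gives $\Pr(y>z)\le4\delta/\kappa$, because each offer above $z$ loses more than $\kappa/4$.

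Since $c\ge V(h)=1+\kappa$, we have $F(z)S(z)\ge F(z)V(z)\ge1$, and so $F(z)\ge1/2$. For $y\le z$, $F(y)S(y)\le F(z)S(y)$. For $y>z$, $F(y)S(y)\le2\le F(z)S(z)+1$. Therefore
$$\mathbb E[F(y)S(y)]\le F(z)\,\mathbb ES(\min\{y,z\})+4\delta/\kappa.\tag{6}$$

Now raise every threshold below $r$ to $r$. That is, take $H=F\cdot\mathbf 1_{[r,h]}$. For $x<r$, (2) and (4) give
$$Q(x)V(x)\le J_Q(x)=F(x)\big(V(x)-\kappa p(x)\big)\le\frac{c}{1+\kappa}\le c-\kappa .$$
At $r$,
$$Q(r)V(r)=J_Q(r)=F(r)V(r)\ge F(z)\big(V(z)-\kappa/4\big)\ge c-\kappa/2 .$$
By either version of (a), an offer drawn from $\Gamma(Q)$ is below $r$ with probability at most $2\delta/\kappa$.

With $\Phi=\Gamma$, the first two terms of (1) sum to $\mathbb E_{\Gamma(Q)}[Qp+Hv]$. The integrand is nonnegative, and on $[r,h]$ it equals $FS\ge F(z)S(r)$. The sum is thus at least $F(z)S(r)-4\delta/\kappa$. Without the deviation, the sum is $\mathbb E[F(y)S(y)]$. Since $H\le F$, the deviation does not increase the loss from spite. Condition (b) therefore gives
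$$\mathbb E[F(y)S(y)]\ge F(z)S(r)-5\delta/\kappa .$$
Combining this with (6) and $F(z)\ge1/2$ proves the claim. Every step applies equally on a grid. ∎

**Proof of Lemma 2.** By (2), $|J_{\hat Q}-J_Q|\le2\|\hat Q-Q\|_\infty$. The expected loss is therefore at most $4\sqrt{\pi/(2m)}<6/\sqrt m$.

Suppose that others use the sure threshold $h$. By (4), the first integrand of (1) is at most $2\kappa$ for $x<h$, and it equals $1+\kappa$ at $h$. The second term is at most $1-\kappa$. Hence, whatever the others' offer rule,
$$U(H,\Phi)\le2\quad\text{for all }(H,\Phi).\tag{7}$$
Under the proposed strategy all observed thresholds equal $h$, all offers equal $h$, and $U=2$. ∎

**Proof of Proposition 1.** Let $q=(1-\kappa)^m$ be the probability that a sample contains no copy.

*Upper bound.* Let $(H,\Phi)$ be optimal. Compare it with accepting everything and drawing offers from $\Phi(Q)$ regardless of the sample. This weakly raises the first term of (1), so it cannot raise the second. Writing $Q_0=(1-\kappa)F+\kappa$ and conditioning on whether the sample contains a copy,
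$$q\,\mathbb E_{\Gamma(F)}[Hv]+(1-q)\ \ge\ \mathbb E_{\Gamma(Q)}[Hv]\ \ge\ \mathbb E_{\Gamma(Q_0)}[v]\ \ge\ q\,\mathbb E_{\Gamma(F)}[v].$$
Thus $L\le(1-q)/q$. Also $L\le1$, since $v\le1$.

*Sharpness.* Here $\bar L>0$, so $m\ge1$ and $\kappa>0$. Define $y_0$ by $v(y_0)=\ell$, and take $s\in(\max\{y_0,d\},h)$, to be fixed below. Others use the sure threshold $s$ and the following nondecreasing rule:

- offer $0$ if some observed threshold is below $s$;
- offer $y_0$ if all observed thresholds lie in $[s,h)$;
- offer $h$ otherwise.

Their actual offer is always $y_0$.

Let $H$ put masses $\nu,\mu,\lambda$ on $[0,s)$, $[s,h)$ and $\{h\}$. Since $H(y_0)\le\nu$,
$$\mathbb E_{\Gamma(Q)}[Hv]\le\psi(\nu,\mu):=(1-\kappa\nu)^m-(1-\nu\ell)(1-\kappa+\kappa\mu)^m .$$
The function $\psi$ is strictly decreasing in $\mu$. Moreover, $\psi(\nu,0)$ is convex, with $\psi(1,0)=\ell q<1-q=\psi(0,0)$. So $\psi$ is uniquely maximized at $\lambda=1$. By compactness there is a $\gamma>0$, independent of $s$, such that $\psi\le1-q-\gamma$ whenever $\lambda\le1/2$. Fix $s$ so close to $h$ that
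$$V(s)-V(h)<\min\{\kappa/2,\ (1-\kappa)\gamma\}.$$

By (4), the first integrand of (1) equals $V(h)$ at $h$. At any $x<h$ it is at most $V(t)-\kappa\lambda S(t)$ with $t=\max\{x,s\}$, and hence at most $V(s)-\kappa\lambda$.

Offering $h$ with the sure threshold $h$ yields $U^*=V(h)+(1-\kappa)(1-q)$. If $\lambda\ge1/2$, the first term is at most $V(h)$, so $U\le U^*$, with equality only if $\lambda=1$. If $\lambda<1/2$, then $U\le V(s)+(1-\kappa)(1-q-\gamma)<U^*$. Thus an optimum exists, and every optimum rejects $y_0$ with certainty. Hence $L=\ell$. ∎

**Proof of Proposition 2.** If $\kappa=0$, then $Q=F$, and $H\equiv1$ together with a maximizer of $Fp$ is optimal.

Let $\kappa>0$. Given $H\equiv1$, a best offer $\tilde x$ maximizes $(1-\kappa)Fp+\kappa S$. This function equals $\kappa S(0)<1+\kappa$ at $0$ and $1+\kappa$ at $h$, so $\tilde x>0$. Keep this offer and switch to a sure threshold $r\in(0,\tilde x]$. The first term of (1) is unchanged.

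A sample contains $m\kappa$ copies on average, so the expectation of $v(y)$ rises by at least $m\kappa\theta r$. The offers now rejected contribute at most $Brv(r)$ to that expectation. The gain is therefore at least $(1-\kappa)r[m\kappa\theta-Bv(r)]$, which is positive for small $r$. ∎

**Proof of Proposition 3.** *(i)* Take $z$ from Lemma 1 and put $r=z+\frac\kappa4(h-z)$. Concavity of $V$ and the bound $V(z)-V(h)\le1$ give $V(r)\ge V(z)-\kappa/4$. Concavity of $S$ gives $S(r)-S(z)\ge\frac\kappa4\big(S(h)-S(z)\big)$. Since $S$ is increasing, it follows that
$$S(r)-S(\min\{y,z\})\ge\tfrac\kappa4\big(S(h)-S(y)\big).$$
Lemma 1 now yields $S(h)-\mathbb ES(y)\le72\delta/\kappa^2$, and $S(\bar y)\ge\mathbb ES(y)$ by Jensen's inequality.

Likewise, $c\le\mathbb EV(y)+\delta\le V(\bar y)+\delta$. The second bound follows from $F(x)\le F(\max\{x,d\})\le c/V(\max\{x,d\})$. The limit statement follows because $S$ is continuous and strictly increasing.

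*(ii)* Let $\kappa$ be small enough that $V'(z)<0$ and
$$\sigma:=\frac{2\kappa S'(z)}{(1-\kappa)\,v(z)\,|V'(z)|}\le1 .$$
As $\kappa\to0$, $|V'(z)|\to v'(w-z)>0$, so $\sigma=O(\kappa)$. Let $F$ be the sure threshold $z$. After observing $Q$, proposers offer $z$ with probability $\sigma$. Otherwise they offer the largest maximizer $y$ of $J_Q$. At $Q=F$ we have $y=z$, so utility is $S(z)$.

Take any $H$ and put $u=1-H(z)$. For $x<z$, $J_Q(x)\le2\kappa<J_Q(h)$, so $y\ge z$. For $x\ge z$, $J_Q(x)=V(x)-\kappa(1-H(x))p(x)$. Hence
$$V(z)\ge V(y)\ge J_Q(y)\ge J_Q(z)\ge V(z)-2\kappa u.\tag{8}$$
Condition (a) therefore holds with $\delta=2\kappa\sigma=O(\kappa^2)$.

By (4), the first integrand of (1) is at most $J_Q(x)$ for $x\ge z$, where $\Delta\le0$. For $x<z$ it is at most $2\kappa$. In both cases it is at most $J_Q(y)\le V(y)$. So, for every $\Phi$,
$$U(H,\Phi)\le V(y)+(1-\kappa)\big[(1-\sigma)v(y)+\sigma(1-u)v(z)\big]\le S(y)-(1-\kappa)\sigma u\,v(z).$$
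Concavity of $V$ and (8) give $y-z\le2\kappa u/|V'(z)|$. Then
$$S(y)-S(z)\le S'(z)(y-z)\le(1-\kappa)\sigma u\,v(z),$$
and so $U(H,\Phi)\le S(z)$. ∎

**Proof of Proposition 4.** Utility is $(1-1/m)U+U_s/m$, where $U$ is given by (1) and the utility $U_s$ under the shock does not depend on $H$. So any symmetric Nash equilibrium satisfies (b) exactly.

*Claim: it also satisfies (a), with $QV$ in place of $J_Q$, for some $\delta_m\to0$ that does not depend on the equilibrium.*

In a state where all thresholds, including her own, have distribution $R$, an offer $x$ is worth $R(x)V(x)$ to the individual. Every sample has positive probability. Equilibrium offers therefore maximize $\hat FV$, where $\hat F$ is the posterior mean of the threshold distribution.

Under the shock, the vector of sample counts is uniform on $\binom{m+n}{n}\le(m+1)^n$ values. The posterior mean conditional on the shock is obtained by adding one to each count, so it lies within $(n+1)/m$ of $\hat Q$. If $\|\hat Q-F\|_\infty>m^{-1/4}$, then (5) and Bayes' rule bound the posterior probability of no shock by $2m(m+1)^ne^{-2\sqrt m}$. So, for every sample and every $F$,
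$$\|\hat F-\hat Q\|_\infty\le e_m:=m^{-1/4}+2m(m+1)^ne^{-2\sqrt m}+\frac{n+1}{m}.$$
Since $V\le2$, the claim holds with $\delta_m=4e_m+6/\sqrt m$.

*Convergence.* Apply Lemma 1 with $r=\min\{z+h/n,h\}$. This is allowed because
$$V(z)-V(r)\le p(z)-p(r)\le v'(h)h/n\le1/n\le\kappa/4 .$$
If $z<h$, the left side of the lemma's inequality is at least the smallest increment of $S$ on $X$, a positive constant. This is impossible for large $m$. Hence $z=r=h$ and $\mathbb E[S(h)-S(y)]\to0$, so $\Pr(y=h)\to1$. The shock has vanishing probability and does not affect this limit. Finally, $F(x)V(x)\le c\le\mathbb EV(y)+\delta_m\to V(h)$.

*Existence.* Take the sure threshold $h$ and an offer rule that is optimal conditional on the shock. This strategy maximizes $U_s$. After a sample consisting only of $h$, and conditional on the shock, any $x<h$ is worth at most $2n/(m+n+1)<1$ when $m\ge n$. The rule therefore offers $h$ after this sample. Thus $U=2$, which is maximal by (7). ∎

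**Proof of Proposition 5.** Let $D=\kappa p+v-\alpha(p-v)$. Since $0\le\alpha\le\kappa$, we have $0\le D\le V$, with $D>0$ on $(0,h]$. Let $x$ be the individual's intended offer. Let $y$ and $y_0$ be others' intended offers after $Q$ and after $F$. Then (1) reads
$$
\begin{aligned}
U={}&(1-\eta)\,\mathbb E\big[(Qp+\kappa Hv)(x)+(1-\kappa)(Hv)(y)-\alpha\big(H(p-v)\big)(y_0)\big]\\
&+\eta\int_0^h\big[(1-\kappa)Fp+HD\big]g .
\end{aligned}\tag{9}
$$

*(i)* Let $c=\max FV$ and let $z$ be the largest maximizer. Then $y_0\le z$. Also $z\ge d$, because $FV$ is nondecreasing on $[0,d]$.

**Claim 1:** *$y_0=z$ almost surely, and $F=F_z$.*

Put $\bar F(t)=\min\{1,c/V(\max\{t,d\})\}$. This function is continuous, positive and nondecreasing, with $F\le\bar F$ and $\bar FV\le c$. Let $H_\varepsilon$ equal $(1-\varepsilon)\bar F$ on $[0,z)$ and $1$ on $[z,h]$. Consider the deviation $H_\varepsilon$ with $\varepsilon\in(0,1)$ and $x=z$.

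On $[0,z)$, (4) and $\kappa p\le V$ give $J_Q\le\bar FV-\varepsilon\kappa\bar Fp<c$. At $z$, $J_Q(z)\ge c$. So $y\ge z$, and the first two terms inside the expectation in (9) sum to at least
$$Q(z)p(z)+v(z)=F(z)S(z)+(1-F(z))\big(\kappa p(z)+v(z)\big).$$
Without the deviation, their expected sum is $\mathbb E[(FS)(y_0)]$.

If $y_0<z$, then $F(y_0)V(y_0)=c$ forces $F(y_0)=\bar F(y_0)\ge H_\varepsilon(y_0)$. The spite loss inside the expectation therefore rises by at most $\alpha(1-F(z))(p(z)-v(z))$. Letting $\varepsilon\to0$, equilibrium requires
$$0\ge(1-\eta)\big\{F(z)S(z)-\mathbb E[(FS)(y_0)]\big\}+(1-\eta)(1-F(z))D(z)+\eta\int_0^h(H_0-F)Dg .$$
All three terms are nonnegative, so all vanish. The first gives $y_0=z$ almost surely, since $F(z)>0$ and $S$ is strictly increasing. The third gives $F=H_0$ almost everywhere, and hence everywhere by right-continuity. Thus $F(z)=1$, $c=V(z)$ and $F=F_z$.

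**Claim 2:** *$z>d$, and (3) holds.*

Both statements are immediate if $z=h$, so let $z<h$. Take $r>z$ close enough to $z$ that
$$\varepsilon_r:=\frac{(1+\kappa)\big(V(z)-V(r)\big)}{\kappa V(z)}<1 .$$
For $\varepsilon\in(\varepsilon_r,1)$, let $H$ equal $(1-\varepsilon)F$ on $[0,r)$ and $1$ on $[r,h]$, and let $x=r$. On $[0,r)$,
$$J_Q=F(V-\varepsilon\kappa p)\le V(z)\Big(1-\frac{\varepsilon\kappa}{1+\kappa}\Big)<V(r)=J_Q(r).$$
So $y\ge r$, and the first two terms inside the expectation in (9) rise from $S(z)$ to at least $S(r)$. The spite loss does not rise, since $H\le F$. Because $FD\le FV\le V(z)$, the integral falls by at most $\varepsilon V(z)G(r)$, where $G(r)=\int_0^rg$. Letting $\varepsilon\downarrow\varepsilon_r$,
$$(1-\eta)\big(S(r)-S(z)\big)\le\eta\,\frac{1+\kappa}{\kappa}\,G(r)\big(V(z)-V(r)\big).$$

Divide by $r-z$ and let $r\downarrow z$. If $z=0$, the left side stays bounded away from zero, by concavity of $S$. The right side tends to zero, since $G(r)\to0$ and $0\le V(0)-V(r)\le v'(h)r$. Hence $z>0$, and
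$$0<(1-\eta)S'(z)\le-\eta\,\frac{1+\kappa}{\kappa}\,V'(z).$$
Thus $V'(z)<0$ at an interior point, so $z>d$. Substituting $S'(z)=v'(z)-v'(w-z)$ and $-V'(z)\le(1-\kappa)v'(w-z)$ gives (3).

Since $z>d$, we have $F_z<1$ on $[0,z)$. Trembles fall in $(0,z)$ with positive probability, so rejections of positive offers occur.

*(ii)* Let $F=F_h$, and let proposers intend the largest maximizer of $J_Q$. Then $FV\le V(h)$, with equality on $[d,h]$. So $y_0=h$, and the spite term inside the expectation in (9) vanishes. Fix any $H$, and put $\Lambda(t)=(1-\kappa)(1-v(t))$, which is nonnegative and decreasing.

**Claim 3:** *$\Delta(t)V(t)\le\Lambda(y)$ for all $t\in[0,h]$.*

For $t\ge d$,
$$\Delta(t)V(t)\le(1-F(t))V(t)=V(t)-V(h)=S(t)-2+\Lambda(t)\le\Lambda(t).\tag{10}$$
This proves the claim for $t\ge\max\{d,y\}$.

Next let $d\le t<y$. Optimality of $y$ against $t$ and against $h$ gives $\Delta(t)p(t)\le\Delta(y)p(y)$ and $\Delta(y)\ge0$. As $V/p$ is increasing, $\Delta(t)V(t)\le\Delta(y)V(y)$, which is at most $\Lambda(y)$ by (10).

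Finally let $t<d$. Then $F(t)=F(d)$, so $\Delta(t)\le\Delta(d)$. Also $V(t)\le V(d)$. Hence $\Delta(t)V(t)\le\max\{0,\Delta(d)V(d)\}\le\Lambda(y)$. This proves the claim.

We now compare each part of (9) with its equilibrium value.

- By (4), Claim 3 and $S/V\le2/(1+\kappa)$, the first term is at most $V(h)+\frac{2\kappa}{1+\kappa}\Lambda(y)$. Its equilibrium value is $V(h)$.
- The second term is at most $(1-\kappa)v(y)=(1-\kappa)-\Lambda(y)$. Its equilibrium value is $1-\kappa$.
- The integral rises by $\int\Delta Dg\le\Lambda(y)$, since $0\le D\le V$.

The total gain is therefore at most
$$\Lambda(y)\Big[\eta-(1-\eta)\frac{1-\kappa}{1+\kappa}\Big]=\Lambda(y)\,\frac{2\eta-(1-\kappa)}{1+\kappa}\le0 .\qquad∎$$

**Proof of Corollary 1.** The left side of (3) is strictly decreasing in $z$ and equals one at $h$. So $z\to h$ as $\eta\to0$, and $\|F_z-F_h\|_\infty\le V(z)-V(h)\to0$.

For $x<h$, $1/F_h(x)$ is the maximum over $t\in[x,h]$ of the weighted average $(p(t)+\kappa v(t))/(1+\kappa)$. For every $\kappa<1$, this maximum exceeds one and is attained at $t=\max\{x,d\}<h$. At any $t<h$ we have $p(t)>v(t)$, so the average strictly decreases in $\kappa$. Hence so does the maximum. The expression does not involve $\alpha$. ∎
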